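\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Directionally collapsible systems of odds ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \noindent A single odds ratio is subject to Simpson's paradox, but a system of assumptions about several odds ratios may remain true after collapsing. The paper determines what such a system can say about association, when it consists of linear inequalities for the log-linear parameters of conditional subtables of bounded dimension. For binary variables, the direction of the $r$-way odds ratios can be protected for every $r$, and in essentially one way: all odds ratios of $2,\ldots,r$ variables have to be at least one, and no conditional probability of presence may exceed the first positive zero of the $r$th Bernoulli cumulant. These thresholds are $1$, $1/2$, $0.211$, $0.092,\ldots$. The main result is that, unless the conditional probabilities are bounded away from both $0$ and $1$, no other restriction on the odds ratios can be part of a collapsible system. If the main effects are unrestricted, the collapsible systems are listed completely, for any numbers of categories. The only notion of direction among them is multivariate total positivity.\end{abstract}

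\noindent{\small Keywords: directional collapsibility, higher order interaction, inequality constraints, log-linear model, odds ratio, Simpson's paradox, total positivity}

\section{Introduction}

This paper is concerned with the assumptions about odds ratios which remain true when a variable is left out of the analysis. Rudas (2014) called a parameter of association directionally collapsible, if a sign shared by the two layers of a table is always inherited by their sum. Under two mild assumptions, he proved that such a parameter has the sign of a linear contrast of the cell probabilities, and that it cannot be a function of the conditional distributions. The analyst, it seems, has to give up either odds ratios or protection from Simpson's paradox.

That result is about one parameter at a time, with nothing assumed about the relationship of the omitted variable to the others. Systems of assumptions may behave differently. If all two-way conditional odds ratios are at least one, including those which involve the omitted variable, then the same is true in the collapsed table (Karlin and Rinott, 1980). This is multivariate total positivity, or $MTP_2$, see also Fallat et al.\ (2017). One would like to know what other systems of this kind exist. Is there one for negative association, or for the direction of three-way or four-way association? Is there one which says that associations are weak, or that higher order interactions are smaller than lower order ones? The classical theory of collapsibility (Whittemore, 1978; Asmussen and Edwards, 1983; Wermuth, 1987) deals with equality constraints, and Cox and Wermuth (2003) give a sufficient condition against the reversal of a given dependence. These results do not tell which systems are possible.

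Section 2 describes the hypotheses to be considered. They consist of arbitrary linear inequalities for log-linear parameters, imposed on all conditional subtables up to some fixed dimension.

Section 3 answers the question for binary variables. Theorem 1 gives, for every $r$, a collapsible hypothesis which fixes the direction of $r$-way association. It requires the characteristics to be rare, to an explicitly given degree. Theorem 2 shows that every collapsible hypothesis which fixes this direction, and allows any association, implies the one in Theorem 1, up to the coding of the categories. The main result, Theorem 3, is that nothing more can be said about the odds ratios: if the conditional odds may be arbitrarily extreme, then the restriction on association is independence, or no restriction, or the nonnegativity of the log odds ratios of $2,\ldots,r$ variables. In particular, when the main effects are unrestricted, $MTP_2$ is the only nontrivial collapsible hypothesis.

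Section 4 extends the last statement to variables with different roles and any numbers of categories. No ordering of the categories is assumed there; it is implied by collapsibility. Section 5 discusses the meaning and the limits of the results.

The closest earlier classifications are from the theory of constraint satisfaction. Bulatov et al.\ (2013) studied classes of binary tables which contain all one-way tables and are closed under products, summation and limits. They proved that a nontrivial class lies between the class generated by positive two-way interactions and $MTP_2$, and that these two differ. Related results for larger sets of categories are due to Kolmogorov and \v{Z}ivn\'y (2013) and Chen et al.\ (2015). The hypotheses studied here need not be closed under products and may restrict the main effects, which is what makes directions of higher order possible. Further, the restriction on association is identified exactly, rather than placed between two bounds.

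\section{Some properties of hypotheses about odds ratios}

Let $V$ be a finite set of binary variables. The cells of their table are the vectors $x\in\{0,1\}^V$, with $1$ for the presence and $0$ for the absence of a characteristic. A distribution $p$ is any positive function on the cells, and it is represented by its \emph{log-table} $g=\log p$. A \emph{section} of $g$ is obtained by fixing the values of some of the variables, so it represents a conditional distribution. A \emph{main effect} is a sum of functions of one variable each.

Let $\Delta_i g=g|_{x_i=1}-g|_{x_i=0}$, and let $\Delta_A$ be the composition of the $\Delta_i$, $i\in A$. The values of $\Delta_i g$ are the conditional log odds. For $|A|=j\ge2$, the values of $\Delta_A g$ are the \emph{$j$-way conditional log odds ratios}. Conditioning is always on all remaining variables. For $|V|=k$, the number $\Delta_V g$ is the parameter $LOR_k$ of Rudas (2014).

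Every $g$ is the restriction of a unique multilinear polynomial $\tilde g$. At any point of $[0,1]^V$, the mixed derivative $\partial_A\tilde g$ is a weighted average of the values of $\Delta_A g$.

A \emph{hypothesis} $\cH$ specifies a nonempty set $\cH_V$ of log-tables for every $V$. The following properties will be assumed.

\medskip\noindent\textbf{Property 1.} The set $\cH_V$ is defined by a finite or infinite family of inequalities
$$
\sum_x c(x)g(x)\ge b, \quad\mbox{where } \sum_x c(x)=0 .
$$
Equivalently, it is closed, convex, and invariant under adding constants. \hfill\qed

\medskip\noindent\textbf{Property 2.} Renaming the variables does not affect membership in $\cH$. If $g\in\cH_V$ and $g'\in\cH_W$, with $V$ and $W$ disjoint, then $g+g'\in\cH_{V\cup W}$. \hfill\qed

\medskip\noindent\textbf{Property 3.} There is a number $d$, such that a log-table is in $\cH$ if and only if all its sections of dimension at most $d$ are in $\cH$. \hfill\qed

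\medskip
Property 1 says that $\cH$ is a log-linear model with inequality constraints. Property 2 says that independence between two groups of variables is not, in itself, a violation. Property 3 says that the assumptions can be stated without knowing how many variables are conditioned upon. It implies that all sections of a member of $\cH$ are in $\cH$. One may always take $d\ge2$.

\medskip\noindent\textbf{Example 1.} Each of the following hypotheses has Properties 1--3: there are no interactions of more than $r$ variables; the two-way conditional odds ratios are at most $1$; they are between $1/2$ and $2$; the four-way conditional odds ratios are at least $1$. So does
$$
\cP_r=\{g:\ \Delta_A g\ge0 \mbox{ whenever } 2\le|A|\le r\}.
$$
Here, $\cP_1$ is no restriction and $\cP_2$ is $MTP_2$. A common upper or lower bound on the conditional probabilities is a bound on the $\Delta_i g$, and may be added to any of these. \hfill\qed

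\medskip
The \emph{range} of $\cH$ is the closed interval $I$ of those $h$ for which the one-way log-table $hx$ is in $\cH$. All conditional log odds of all members of $\cH$ are in $I$. The hypothesis \emph{allows association}, if it has a member which is not a main effect. In that case, some two-way conditional log odds ratio is nonzero, so $I$ has interior points.

Collapsing over a variable $y$, with layers $g_0$ and $g_1$, gives the log-table
\begin{equation}\label{coll}
\log(e^{g_0}+e^{g_1})=g_0+\psi(g_1-g_0),\qquad \psi(h)=\log(1+e^h).
\end{equation}
The probability with log odds $h$ is $q=\psi'(h)$, and $\psi^{(j)}(h)=\kappa_j(q)$ is the $j$th cumulant of the Bernoulli distribution:
$$
\kappa_1(q)=q,\qquad \kappa_{j+1}(q)=q(1-q)\kappa_j'(q).
$$
By induction and Rolle's theorem, for $j\ge2$, the polynomial $\kappa_j$ has degree $j$ and has $j$ simple zeros in $[0,1]$, including $0$ and $1$. Exactly one zero of $\kappa_{j+1}$ lies strictly between consecutive zeros of $\kappa_j$. Let $\pi_j$ be the smallest positive zero of $\kappa_j$. As $\kappa_j'(0)=1$,
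\begin{equation}\label{zeros}
\pi_{j+1}<\pi_j,\qquad \kappa_j>0 \mbox{ on } (0,\pi_j),\qquad \kappa_{j+1}<0 \mbox{ on } (\pi_{j+1},\pi_j).
\end{equation}
The first values are
$$
\pi_2=1,\quad \pi_3=\frac12,\quad \pi_4=\frac{3-\sqrt3}{6}\approx0.211,\quad \pi_5=\frac{3-\sqrt6}{6}\approx0.092 .
$$
The recursion gives $\kappa_j(q)=q-(2^{j-1}-1)q^2+\cdots$. Thus, the reciprocals of the $j-1$ positive zeros add up to $2^{j-1}-1$, and
\begin{equation}\label{size}
\frac{1}{2^{j-1}-1}\le\pi_j\le\frac{j-1}{2^{j-1}-1}.
\end{equation}

\section{Directional collapsibility}

The property to be characterized is the following.

\medskip\noindent\textbf{Property 4.} If $g\in\cH$, then the log-table obtained from it by collapsing over any variable is in $\cH$. \hfill\qed

\medskip
If such a hypothesis prescribes the direction of an odds ratio, then this direction is the same in all conditional and marginal tables, and Simpson's paradox cannot occur for it. The first result is that this can be achieved for odds ratios of any order.

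\medskip\noindent\textbf{Theorem 1.} Let $g$ be a log-table of $k\ge2$ variables and a further variable $y$, with layers $g_0$ and $g_1$. Assume that

(i) the conditional log odds ratios of $2,\ldots,k$ variables, one of which is $y$, are nonnegative, and

(ii) $P(y=1\mid x)\le\pi_k$ for every $x$.

\noindent Then, for some $0<\omega<1$,
\begin{equation}\label{main1}
LOR_k\big(\log(e^{g_0}+e^{g_1})\big)\ge(1-\omega)\,LOR_k(g_0)+\omega\, LOR_k(g_1).
\end{equation}
Consequently, for every $r\ge2$, the hypothesis
$$
\cR_r=\{g\in\cP_r:\mbox{ all conditional probabilities of presence are at most }\pi_r\}
$$
has Properties 1--4.

\medskip\noindent\textbf{Proof.} Let $V$ be the set of the $k$ variables and $\lambda=\tilde g_1-\tilde g_0$. By (\ref{coll}), the left hand side of (\ref{main1}) is the integral of $\partial_V(\tilde g_0+\psi(\lambda))$ over $[0,1]^V$. By the chain rule, the integrand is
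$$
(1-\psi'(\lambda))\,\Delta_V g_0+\psi'(\lambda)\,\Delta_V g_1
+\sum_{n=2}^k\psi^{(n)}(\lambda)\sum_{\{B_1,\ldots,B_n\}}\ \prod_{a=1}^n\partial_{B_a}\lambda ,
$$
where the inner sum is over the partitions of $V$ into $n$ nonempty sets. Each $B_a$ has at most $k-1$ elements, so $\partial_{B_a}\lambda$ is an average of log odds ratios covered by (i), and is nonnegative. The value of $\lambda$ is an average of conditional log odds of $y$, so $\psi'(\lambda)\le\pi_k\le\pi_n$, and $\psi^{(n)}(\lambda)\ge0$ by (\ref{zeros}). This gives (\ref{main1}), with $\omega$ the integral of $\psi'(\lambda)$.

Properties 1--3 are immediate for $\cR_r$. Applying (\ref{main1}) to the sections of a member of $\cR_r$, with $k=2,\ldots,r$, shows that the collapsed log-table is in $\cP_r$. The bound on the conditional probabilities is a homogeneous linear inequality for $p$, so it is preserved when layers are added. \hfill\qed

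\medskip\noindent\textbf{Example 2.} Let $k=4$, let $n$ be the number of $1$'s in $x$, and let $p(x,0)=c$ and $p(x,1)=2^n$. Then (i) holds, and the four-way odds ratio is $1$ in both layers. For $c=4$, its value in the collapsed table is
$$
\frac{5\cdot8^6\cdot20}{6^4\cdot12^4}\approx0.975 .
$$
Multiplying both entries with $n=4$ by $1.01$ therefore produces Simpson's paradox, although $g\in\cP_4$. For $c=64$, one has $P(y=1\mid x)\le0.2<\pi_4$, and the collapsed odds ratio is $1.008$, in agreement with (\ref{main1}). \hfill\qed

\medskip\noindent\textbf{Example 3.} Under $\cR_r$, the joint cumulants, which measure interaction additively (Streitberg, 1990), have the same direction as the log odds ratios. To see this, choose variables $i_1,\ldots,i_j$, with $2\le j\le r$, and let $\delta>0$. With new variables $z_a$ and a large $L$,
$$
g(x)+\delta\sum_{a=1}^j(z_a-1)x_{i_a}-L\sum_{a=1}^jz_a
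$$
is in $\cR_r$ if $g$ is. After collapsing over $x$, the $j$-way log odds ratio is $\delta^j$ times the joint cumulant of the chosen variables, plus $O(\delta^{j+1})$. Thus, this cumulant is nonnegative. For $r=3$ and models with two-way interactions only, this is contained in the inequality of Griffiths, Hurst and Sherman (1970), which requires less of the main effects. \hfill\qed

\medskip
The assumptions in $\cR_r$ may look like artifacts of the proof. The next theorem shows that all of them are necessary. Swapping the categories of all variables preserves Properties 1--4 and changes $I$ to $-I$, so the assumption about $I$ in the theorem only fixes the coding.

\medskip\noindent\textbf{Theorem 2.} Let $\cH$ have Properties 1--4 and allow association, and let its range contain a negative number. Then there is an integer $r\ge1$, such that, for $j\ge2$, positive $j$-way conditional log odds ratios always occur in $\cH$, and negative ones occur if and only if $j>r$. If $r\ge2$, then $\cH\subseteq\cR_r$.

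\medskip\noindent\textbf{Proof.} Let $h$ be an interior point of $I$. On any set $V$ of variables, let $g^*=h\sum_ix_i$, and let $T$ consist of those $v$, for which $g^*+\delta v\in\cH$ for all small $\delta>0$. By Properties 1 and 2, $T$ is a convex cone containing all main effects. If $w\in\cH_A$ and $A\subseteq V$, then $w+h\sum_{i\notin A}x_i\in\cH_V$. Hence $w-h\sum_{i\in A}x_i\in T$, and $w\in T$.

Let $S_j\subseteq\{1,-1\}$ be the set of signs of the nonzero values of $LOR_j$ on the $j$-dimensional members of $\cH$. By Property 3, these are the signs of the $j$-way conditional log odds ratios occurring in $\cH$. Choose $\sigma\in S_2$. Then $\sigma yz\in T$ for any two variables $y$ and $z$.

Let $j\ge2$, $m\ge1$, and let $w(y,x_1,\ldots,x_{j-1})$ be in $\cH$. For small $\delta>0$,
$$
g^*+\delta\big(w+\sigma y(z_1+\cdots+z_m)\big)\in\cH .
$$
Collapse this over $y$. The first term on the right of (\ref{coll}) has no interaction between the $x$'s and the $z$'s, and the second one is
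$$
\psi\big(h+\delta(\Delta_yw+\sigma z_1+\cdots+\sigma z_m)\big).
$$
Expand in powers of $\delta$. A term contributes to the mixed difference in all $j+m-1$ variables only if it contains every $z_a$ and at least one factor $\Delta_yw$. Therefore, the collapsed table has
$$
LOR_{j+m-1}=\delta^{m+1}\sigma^m\,\psi^{(m+1)}(h)\,LOR_j(w)+O(\delta^{m+2}).
$$
By Property 4, whenever $\psi^{(m+1)}(h)\ne0$,
\begin{equation}\label{signs}
\sigma^m\,\mathrm{sgn}\big(\psi^{(m+1)}(h)\big)\,S_j\subseteq S_{j+m-1}.
\end{equation}

With $j=2$ and $m=1$, (\ref{signs}) gives $1\in S_2$, so one may take $\sigma=1$ from now on. With $m=2$ and $h<0$, it gives $S_j\subseteq S_{j+1}$. Thus, $S_j=\{1\}$ for $2\le j\le r$, and $S_j=\{1,-1\}$ for $j>r$, where, so far, $r$ may be infinite.

With $j=2$ and arbitrary $m$, (\ref{signs}) shows that $\kappa_n(q)\ge0$ for $2\le n\le r$ and all $q$ in the open interval $Q=\psi'(\mathrm{int}\,I)$. Clearly, $Q\subseteq(0,\pi_2)$. If $Q\subseteq(0,\pi_n)$ and $n<r$, then $Q\subseteq(0,\pi_{n+1})$ by (\ref{zeros}). As $\pi_n\to0$ by (\ref{size}), $r$ is finite. For $r\ge2$, it also follows that $\psi'\le\pi_r$ on $I$, which completes the proof. \hfill\qed

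\medskip
Theorem 2 leaves open the possibility that $\cH$ bounds some odds ratios, or compares them with each other. The main result is that it does neither.

\medskip\noindent\textbf{Theorem 3.} Let $\cH$ have Properties 1--4 and allow association. Assume that its range is unbounded, with the categories coded so that it is unbounded from below, and let $r$ be as in Theorem 2. Then, for every $V$, the closure of
$$
\{g+\ell:\ g\in\cH_V,\ \ell \mbox{ is a main effect}\}
$$
is the set of all log-tables on $V$ which belong to $\cP_r$.

\medskip
Main effects do not change any conditional odds ratio, so the theorem determines, up to closure, all combinations of odds ratios permitted by $\cH$. Every $r$ does occur, as shown by $\cP_1$ and Theorem 1.

The idea of the proof is to attach to each variable $x_i$ a large block of auxiliary variables, whose mean reveals the value of $x_i$. The desired association is then placed among the block means. It is spread so thinly that no $d$ variables violate $\cH$, yet collapsing recovers it in full. The use of a large block of binary variables in place of a continuous one goes back to Simon and Griffiths (1973).

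\medskip\noindent\textbf{Proof.} One inclusion follows from Theorem 2. For the other, let $f\in\cP_r$ be a log-table of $x_1,\ldots,x_k$, and let $\varepsilon>0$. After adding a main effect, it may be assumed that $\Delta_if\ge0$ for all $i$, too.

\smallskip
\emph{Step 1. A sufficient condition for membership in $\cH$.} Fix $L\ge0$ with $-L\in I$. If $g\in\cH$, $t\ge0$ and $0<\eta<1$, then by Properties 1 and 2,
$$
(1-\eta)g+\eta\Big(-L\sum_jx_j-\frac{t}{\eta}x_i\Big)\in\cH .
$$
Letting $\eta\to0$ gives $g-tx_i\in\cH$. Now let $w_\alpha\in\cH_{A_\alpha}$, with $A_\alpha\subseteq B$. Then
\begin{equation}\label{suff}
\sum_\alpha t_\alpha w_\alpha+\sum_{i\in B}l_ix_i\in\cH_B,
\quad\mbox{if } t_\alpha\ge0,\ \sum_\alpha t_\alpha\le1,\ l_i\le-L .
\end{equation}
Indeed, this log-table is obtained from a convex combination of the members $w_\alpha-L\sum_{i\in B\setminus A_\alpha}x_i$ and $-L\sum_{i\in B}x_i$ of $\cH_B$, by subtracting nonnegative multiples of the $x_i$.

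By Theorem 2, $\cH$ contains some $w(x,y)=\beta xy+ax+a'y$ with $\beta>0$. Put
$$
J=\frac{\beta}{2d},\qquad M=L+J+|a'|+1,\qquad m_0=\psi'(-M),\qquad m_1=\psi'(J-M).
$$
These constants depend only on $\cH$, and $0<m_0<m_1<1$.

\smallskip
\emph{Step 2. Interpolation.} There is a smooth function $G$ on $[0,1]^k$, all of whose partial derivatives of orders $2,\ldots,r$, including those with repeated indices, are strictly positive, and for which
\begin{equation}\label{interp}
|G(m_{x_1},\ldots,m_{x_k})-f(x)|\le\varepsilon\quad\mbox{for all } x.
\end{equation}
To construct it, write $u_i=s_i/m_1$ for $s\in[0,1]^k$, and let
$$
G_0(s)=\tilde f(u_1^b,\ldots,u_k^b).
$$
Since $m_0<m_1$, the integer $b$ can be chosen so large that $G_0$ satisfies (\ref{interp}) with $\varepsilon/2$. By multilinearity, a partial derivative of $G_0$, in which the set of indices used is $A$, is $\partial_A\tilde f$ times a product of derivatives of the $u_i^b$. Therefore, the derivatives of orders $2,\ldots,r$ are nonnegative where all $u_i\le1$. Let
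$$
G(s)=G_0(s)+\eta\Big(1+\sum_iu_i^n\Big)e^{s_1+\cdots+s_k},\qquad \eta=\frac{\varepsilon}{2(k+1)e^k}.
$$
Then (\ref{interp}) holds for every positive integer $n$. By the product rule, every partial derivative of the added term is at least $\eta(1+\sum_iu_i^n)$. By continuity, there is a $\rho>1$, such that the derivatives of $G_0$ of orders $2,\ldots,r$ exceed $-\eta$ where all $u_i\le\rho$. On the rest of $[0,1]^k$, these derivatives are bounded, while those of the added term are at least $\eta\rho^n$. A large $n$ gives the required $G$, which is now fixed.

\smallskip
\emph{Step 3. A large table in $\cH$.} Introduce variables $y_{i\nu}$, $i\le k$, $\nu\le N$, with block means $\bar y_i=N^{-1}\sum_\nu y_{i\nu}$. Let $M_N=L+NJ+|a|$ and
$$
g_N(x,y)=G(\bar y_1,\ldots,\bar y_k)+\sum_{i,\nu}(Jx_i-M)y_{i\nu}-M_N\sum_ix_i .
$$
It is claimed that $g_N\in\cH$ for large $N$. By Property 3, it is enough to consider a section on a set $B$ of at most $d$ variables. The constants in the estimates below do not depend on $N$ or on the section.

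On the section, the first term of $g_N$ is a multilinear polynomial $\sum_Ac_Ay_A$, where $A$ runs over the sets of auxiliary variables in $B$, and $y_A$ is the product of the variables in $A$. Changing an auxiliary variable moves one block mean by $1/N$, so $c_A$ is $N^{-|A|}$ times an average of a derivative of $G$ of order $|A|$. Thus, for some $\gamma>0$,
\begin{equation}\label{scale}
c_A=O(N^{-|A|}),\qquad\mbox{and}\qquad c_A\ge\gamma N^{-|A|}\ \mbox{ if } 2\le|A|\le r .
\end{equation}

For $2\le j\le d$ and $\sigma\in S_j$, fix a $j$-dimensional $w_{j,\sigma}\in\cH$ whose $LOR_j$ has sign $\sigma$. Go through the sets $A$ with $|A|\ge2$ in decreasing order of size. At $A$, cancel the current coefficient of $y_A$ by subtracting $t_Aw_{|A|,\sigma}$, written in the variables of $A$, with $t_A\ge0$. This changes only the coefficients of subsets of $A$. By induction, the coefficient to be cancelled is $c_A+O(N^{-|A|-1})$, and $t_A=O(N^{-|A|})$. The required sign is always available. If $|A|\le r$, the coefficient is positive for large $N$ by (\ref{scale}), and if $|A|>r$, both signs are in $S_{|A|}$.

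So, apart from a constant, the first term is a nonnegative combination of members of $\cH$ with total weight $O(N^{-2})$, plus a main effect with coefficients $O(N^{-1})$.

At most $d$ of the products $Jx_iy_{i\nu}$ have both variables in $B$. Write each of them as
$$
\frac{1}{2d}\big(w(x_i,y_{i\nu})-ax_i-a'y_{i\nu}\big).
$$
This uses members of $\cH$ with total weight at most $1/2$. The other products are main effects on the section. In the main effect collected from all terms, the coefficient of a $y_{i\nu}$ is at most $-M+J+|a'|+O(N^{-1})$, and that of an $x_i$ is at most $-M_N+NJ+|a|$. For large $N$, both are at most $-L$, and the total weight is at most $1$. By (\ref{suff}), the section is in $\cH$, as claimed.

\smallskip
\emph{Step 4. Collapsing.} Collapsing $g_N$ over all auxiliary variables gives the following member of $\cH$:
$$
\sum_i\big(N\psi(Jx_i-M)-M_Nx_i\big)+\log E_x\exp G(\bar y_1,\ldots,\bar y_k).
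$$
Under $E_x$, the $y_{i\nu}$ are independent Bernoulli variables with means $m_{x_i}$. The first sum is a main effect. By the law of large numbers, the last term converges to $G(m_{x_1},\ldots,m_{x_k})$, which is within $\varepsilon$ of $f(x)$. As $\varepsilon$ was arbitrary, the proof is complete. \hfill\qed

\medskip
A hypothesis is about association only, if it leaves the main effects free. This is the counterpart, for systems, of the dependence on conditional distributions studied by Rudas (2014).

\medskip\noindent\textbf{Property 5.} Adding a main effect does not affect membership in $\cH$. \hfill\qed

\medskip\noindent\textbf{Theorem 4.} Exactly three hypotheses have Properties 1--5: mutual independence, $MTP_2$, and no restriction.

\medskip\noindent\textbf{Proof.} These three have the properties, with $MTP_2=\cR_2$. Conversely, if $\cH$ does not allow association, it is mutual independence. If it does, then its range is the real line, so $r\le2$ by Theorem 2. By Properties 1 and 5, the closure in Theorem 3 is $\cH_V$ itself, so $\cH$ is $\cP_1$ or $\cP_2$. \hfill\qed

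\medskip
The next example shows that two of the assumptions of Theorem 3 cannot be omitted.

\medskip\noindent\textbf{Example 4.} The hypothesis that all conditional log odds are in $[-1,1]$ has Properties 1--4, and it bounds the two-way log odds ratios by $2$. Thus, the range has to be unbounded.

The bound $d$ in Property 3 is needed, too. Consider the limits of the functions $\max_y v(x,y)$, where $v\in\cP_2$ is a quadratic polynomial and $y$ consists of any number of binary variables. They form closed convex cones, which contain the main effects and are closed under taking sections and under maximizing over a variable. They are also closed under collapsing, because of the classical identity $\log(e^{g_0}+e^{g_1})=E\max(g_0,g_1+Z)$, where $Z$ is standard logistic. \v{Z}ivn\'y, Cohen and Jeavons (2009) gave a linear inequality which holds for all these functions, but not for all four-dimensional members of $\cP_2$. So this hypothesis lies strictly between independence and $MTP_2$. \hfill\qed

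\section{Variables with several categories}

So far, all variables were binary and were treated alike. Let now every variable have one of finitely many \emph{types}, such as treatment, response or covariate. Each type has its own finite, unordered set of categories, and any number of variables may have the same type. Properties 1--5 keep their meaning, except that only renamings which preserve the types are considered.

A \emph{scored model} is specified as follows. For every type, a score function $\phi$ maps its categories onto a set $\{0,\ldots,n\}$, possibly merging some of them. The types are partitioned into groups, and each group is declared \emph{free} or \emph{ordered}. The model consists of the log-tables
\begin{equation}\label{scored}
g(x)=\ell(x)+\sum_\Gamma F_\Gamma\big(\phi(x_i):\mbox{ the type of } i \mbox{ is in }\Gamma\big),
\end{equation}
where $\ell$ is a main effect and $\Gamma$ runs over the groups. The function $F_\Gamma$ is arbitrary for a free group. For an ordered group, it is supermodular, that is, $\exp F_\Gamma$ is $MTP_2$.

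For an ordered pair $e=(l,l')$ of distinct categories of the same type, let $\bar e=(l',l)$ and $\Delta_i^eg=g|_{x_i=l}-g|_{x_i=l'}$. The values of $\Delta_i^e\Delta_j^{e'}g$, $i\ne j$, are the conditional log odds ratios of $2\times2$ subtables. A log-table has the form (\ref{scored}) if and only if these are

(a) zero, when $e$ joins categories with equal scores, or $i$ and $j$ are in different groups, and

(b) nonnegative, when $i$ and $j$ are in the same ordered group, and in both $e$ and $e'$ the first category has the higher score.

\noindent Indeed, by the first part of (a), $g$ is a function of the scores after a main effect is subtracted. By the second part, this function is a sum over the groups, and (b) is supermodularity.

\medskip\noindent\textbf{Theorem 5.} A hypothesis has Properties 1--5 if and only if it is a scored model.

\medskip
The proof uses a relation on pairs of categories, a device also used by Kolmogorov and \v{Z}ivn\'y (2013), to reduce the claim to Theorem 4.

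\medskip\noindent\textbf{Proof.} For a scored model, (a) and (b) give Properties 1, 2, 3 and 5. To see Property 4, sum first over categories with equal scores, which only changes $\ell$. Then use the fact that marginals of $MTP_2$ distributions are $MTP_2$ (Karlin and Rinott, 1980).

Conversely, let $\cH$ have Properties 1--5, and let
$$
\cK=\{g:\ tg\in\cH\mbox{ for all } t\ge0\}.
$$
For each set of variables, this is a closed convex cone containing the main effects. By Property 2, its members remain in $\cK$ when regarded as functions of further variables. If $g\in\cK$, then $\max_yg\in\cK$, because $\theta^{-1}\log\sum_ye^{\theta tg}\in\cH$ for $\theta\ge1$, and this tends to $t\max_yg$ as $\theta\to\infty$. Both collapsing in $\cH$ and maximizing in $\cK$ may be restricted to two categories of $y$, by letting the main effects of the other categories tend to $-\infty$.

\smallskip
\emph{Step 1. An equivalence relation.} Write $e\sim e'$ if $\Delta_1^e\Delta_2^{e'}w>0$ for some two-dimensional $w\in\cH$, called a witness. The relation is symmetric, and $e\sim e'$ implies $\bar e\sim\bar e'$. Let $w(x,y)$ and $w'(y,z)$ be witnesses of $e\sim e'$ and $e'\sim e''$. For every $N$,
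$$
\frac1{2d}\sum_{\nu=1}^N\big(w(x,y_\nu)+w'(y_\nu,z)\big)\in\cH,
$$
because on a section of dimension at most $d$, all but at most $2d$ of the terms are main effects. Collapse over the $y_\nu$, restricted to the categories in $e'$. Up to a main effect, the result is $N$ times
$$
\psi\Big(\frac{\Delta_y^{e'}w(x)+\Delta_y^{e'}w'(z)}{2d}\Big).
$$
This function is, therefore, in $\cK$. As $\psi$ is strictly convex, it is a witness of $e\sim e''$. Thus, $\sim$ is an equivalence relation on those pairs which are related to some pair. Taking $e'=e''$ shows that every relation has a witness in $\cK$.

\smallskip
\emph{Step 2. Groups and scores.} Let $C$ be an equivalence class, $\bar C$ the class of the reversed pairs, and consider a type which has a pair in $C$. If $(l,l')\in C$ and $m$ is a third category, then $(l,m)\in C$ or $(m,l')\in C$, since $\Delta^{(l,l')}=\Delta^{(l,m)}+\Delta^{(m,l')}$. So the relation $l\preceq l'$, defined by $(l,l')\notin C$, is transitive. If $C=\bar C$, it is an equivalence relation. Otherwise, $C$ and $\bar C$ are disjoint, and $\preceq$ is a linear order with ties. In both cases, the pairs of this type in $C\cup\bar C$ are those separated by a partition of the categories into at least two parts.

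Any two such partitions separate a common pair. Indeed, let the first one separate $l$ and $l'$. If the second does not, then it separates both from some $m$, and the first separates $m$ from one of them. Hence every type has pairs in at most one of the sets $C\cup\bar C$.

Let the types with pairs in $C\cup\bar C$ form a group, which is free if $C=\bar C$ and ordered otherwise. Let the scores number the parts, following $\preceq$ in the ordered case. Every remaining type forms a group by itself, with a constant score. A nonzero log odds ratio for $e$ and $e'$ implies $e\sim e'$ if it is positive, and $e\sim\bar e'$ if it is negative. Therefore, all members of $\cH$ satisfy (a) and (b).

\smallskip
\emph{Step 3. Every term of (\ref{scored}) is in $\cK$.} Fix a group with class $C$, and a pair $e=(l,l')\in C$. The auxiliary variables $y$ will be of the type of $e$, and $l$ and $l'$ are coded as $1$ and $0$.

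For every type in the group, there is a $w(x,y)\in\cK$, such that $u(x)=\Delta_y^ew$ is a strictly increasing function of $\phi(x)$. In the ordered case, add up witnesses of $e'\sim e$ for all $e'\in C$ of that type. In the free case, a generic positive combination of these witnesses gives different values to different scores, and the scores may be renumbered.

Call the indicator of an event $\phi(x_i)\ge j$, where $j$ is a positive score, a \emph{threshold}. Let $b_1,\ldots,b_n$ be thresholds of variables in the group. Write $b_\nu$ as the indicator of $u(x_{i_\nu})>c_\nu$, where $c_\nu$ is not a value of $u$. If $v(y_1,\ldots,y_n)\in\cK$, then
$$
\max_{y\in\{0,1\}^n}\Big(v(y)+\theta\sum_\nu y_\nu\big(u(x_{i_\nu})-c_\nu\big)\Big)
$$
is in $\cK$ for all $\theta>0$. For large $\theta$, the maximum is attained at $y_\nu=b_\nu$, where the second term is a main effect. Therefore,
\begin{equation}\label{subst}
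v(b_1,\ldots,b_n)\in\cK .
\end{equation}

Let $b$ be a threshold for the type of $e$ which separates $l$ from $l'$. In the ordered case, $b(l)=1$. The functions $F$ of binary variables with $F(b(y_1),\ldots,b(y_n))\in\cH$ form a hypothesis with Properties 1--5; for Property 4, note that the numbers of categories merged by $b$ contribute only a main effect. By (\ref{subst}), applied to a witness of $e\sim e$, this hypothesis allows a positive two-way log odds ratio. In the free case, $e\sim\bar e$, and it allows a negative one, too. By Theorem 4, it contains all supermodular $F$, and in the free case, all $F$. These sets are cones, so the corresponding log-tables are in $\cK$. Another application of (\ref{subst}) shows that $\cK$ contains every supermodular function of thresholds, and in the free case, every function of thresholds.

The thresholds determine the scores, so this settles the free case. In the ordered case, for a supermodular $F_\Gamma$, let
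$$
F(z)=\max_s\Big(F_\Gamma(s)-\theta\sum_{i,j}\big|z_{ij}-1_{\{s_i\ge j\}}\big|\Big),
$$
where $s$ runs over the vectors of scores and $z$ is binary. The expression maximized is supermodular in $(s,z)$, and maximizing over some of the variables preserves supermodularity (Topkis, 1978). For large $\theta$, the value of $F$ at the thresholds of $s$ is $F_\Gamma(s)$. Thus, every term of (\ref{scored}) is in $\cK$, and so is their sum. \hfill\qed

\section{Discussion}

The results add a third option to the two described by Rudas (2014). Besides adopting the linear contrast or accepting reversals, one may keep the odds ratios and make assumptions which also cover the omitted variables. If these assumptions are about association only, then Theorems 4 and 5 leave a single way to give them a direction. Total positivity is usually adopted because it has convenient properties. Within Properties 1, 2, 3 and 5, it is forced by the requirement that assumptions made about a table should hold for its marginals. In particular, there is no analogous hypothesis under which variables of the same type are negatively associated.

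Directions of higher order can be protected, too, but variation independence from the main effects has to be given up. For three-way association, the same category of every variable has to be the less likely one, in all conditional distributions. For four-way association, its probability may not exceed $0.211$, and by (\ref{size}), the bound decreases exponentially with the order. This resembles the rare disease assumption of epidemiology. In Theorem 1, however, it is the omitted characteristic which has to be rare, and the conclusion is exact.

Theorem 3 also shows that several familiar assumptions cannot be repaired by adding others. Let a hypothesis bound the two-way odds ratios from above, or exclude the interactions beyond some order. Then every stronger hypothesis with Properties 1--4 implies mutual independence, or keeps all conditional probabilities away from both $0$ and $1$.

The classification has limits. Theorem 3 identifies the restrictions on the odds ratios, but not all the ways in which main effects may be tied to them. For a bounded range, only the signs and thresholds of Theorem 2 are obtained. Hypotheses which are not convex on the logarithmic scale, like those about linear contrasts of the probabilities, are not covered. Finally, the hypotheses here apply to any number of variables, as is appropriate when the number of omitted ones is unknown. For one given table with one given omitted variable, other conditions may also exclude a reversal.

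\section*{References}

{\small
\begin{description}
\item Asmussen, S., and Edwards, D. (1983). Collapsibility and response variables in contingency tables. \emph{Biometrika}, 70, 567--578.
\item Bulatov, A. A., Dyer, M., Goldberg, L. A., Jerrum, M., and McQuillan, C. (2013). The expressibility of functions on the Boolean domain, with applications to counting CSPs. \emph{Journal of the ACM}, 60(5), Article 32.
\item Chen, X., Dyer, M., Goldberg, L. A., Jerrum, M., Lu, P., McQuillan, C., and Richerby, D. (2015). The complexity of approximating conservative counting CSPs. \emph{Journal of Computer and System Sciences}, 81, 311--329.
\item Cox, D. R., and Wermuth, N. (2003). A general condition for avoiding effect reversal after marginalization. \emph{Journal of the Royal Statistical Society B}, 65, 937--941.
\item Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N., and Zwiernik, P. (2017). Total positivity in Markov structures. \emph{Annals of Statistics}, 45, 1152--1184.
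\item Griffiths, R. B., Hurst, C. A., and Sherman, S. (1970). Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{Journal of Mathematical Physics}, 11, 790--795.
\item Karlin, S., and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{Journal of Multivariate Analysis}, 10, 467--498.
\item Kolmogorov, V., and \v{Z}ivn\'y, S. (2013). The complexity of conservative valued CSPs. \emph{Journal of the ACM}, 60(2), Article 10.
\item Rudas, T. (2014). Directionally collapsible parameterizations of multivariate binary distributions. arXiv:1408.2489.
\item Simon, B., and Griffiths, R. B. (1973). The $(\phi^4)_2$ field theory as a classical Ising model. \emph{Communications in Mathematical Physics}, 33, 145--164.
\item Streitberg, B. (1990). Lancaster interactions revisited. \emph{Annals of Statistics}, 18, 1878--1885.
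\item Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 305--321.
\item Wermuth, N. (1987). Parametric collapsibility and the lack of moderating effects in contingency tables with a dichotomous response variable. \emph{Journal of the Royal Statistical Society B}, 49, 353--364.
\item Whittemore, A. S. (1978). Collapsibility of multidimensional contingency tables. \emph{Journal of the Royal Statistical Society B}, 40, 328--340.
\item \v{Z}ivn\'y, S., Cohen, D. A., and Jeavons, P. G. (2009). The expressive power of binary submodular functions. \emph{Discrete Applied Mathematics}, 157, 3347--3358.
\end{description}}

\end{document}
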